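\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amssymb,dsfont}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\one}{\mathds{1}}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}
\title{Limits on the Reliability of Distributed Source Coding for Connected Soft Random Geometric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baker and Dettmann found the Slepian-Wolf region of a Soft Random Geometric Graph (SRGG) with $n$ nodes in $d$ dimensions and connection range $s$, where $1\gg s^d\gg(\log n)/n$. We determine how far their theorem can be strengthened, for a fixed number of encoders and a connection function that decreases to zero and has a finite, positive entropy rate $h^*$. The encoders send on the order of $n^2s^d$ bits, but the error probability is never exponentially small in this number. In the interior of the region its optimal exponent has order $ns^{d/2}\log(1/s)$, and we find the constant. The probability of correct decoding is exponentially small in $n^2s^d$ exactly outside a second region, in which $h^*$ is replaced by a ground state energy $h_0\le h^*$. Strictly between the two boundaries it is $2^{-\Theta(n)}$, and we give a variational formula for the exponent. For Rayleigh fading, $h_0=0$. For a step connection function, $h_0=h^*/(2^d\Delta_d)$, where $\Delta_d$ is the optimal sphere packing density.
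\end{abstract}

\section{Introduction}

A controller that reconstructs a wireless network from local reports needs to know how long the reports must be, and how often reconstruction will fail. A standard model for such a network is the \textit{Soft Random Geometric Graph} (SRGG), in which randomly placed nodes are linked with a probability that depends on their distance \cite{penrose}. The entropy of this model and its relatives is studied in \cite{janson,coon,bdgeom,vcb}, and distributed compression of non-spatial random graphs in \cite{delgosha}.

Baker and Dettmann \cite{bd} answered the first question. For $n$ nodes in $d$ dimensions and a shrinking connection range $s$ above the connectivity threshold, they showed that the entropy is asymptotic to $\binom n2s^dh^*$ for an explicit constant $h^*$. They also proved an Asymptotic Equipartition Property (AEP) and found the Slepian-Wolf region. Their theorems give no speed of convergence.

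For a memoryless source, the error probability inside the region decays exponentially in the number of bits sent \cite{ck}, and so does the probability of correct decoding outside it \cite{oohama}. The edges of the SRGG are independent once the nodes are placed, so one might hope to improve \cite{bd} in the same way, with exponents of order $n^2s^d$. We show that the first improvement is impossible, and we find the exact set of rates at which the second is possible. Both obstructions come from the node positions. A small group of nodes can condense in one place and create too much entropy for the code. Alternatively, all the nodes can arrange themselves into a crystal of clusters and create much less entropy than usual.

For a fixed number of encoders and a non-increasing connection function (Assumption \ref{ass}), we obtain:
\begin{enumerate}
\item the set of rates at which the strong converse has an exponent of order $n^2s^d$, and the exact exponent, of order $n$, strictly between this set and the Slepian-Wolf region,
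\item evaluations of the threshold that defines this set, including its value for Rayleigh fading and step functions,
\item the exact error exponent throughout the interior of the Slepian-Wolf region, and the exact exponent in the AEP.
\end{enumerate}
We are not aware of earlier coding exponents for this source.

Several of the geometric ideas come from other fields. Chatterjee and Harel \cite{ch} showed that an excess of edges in a hard random geometric graph with polynomially small range is carried by one large clique, and found its probability. Our error exponent rests on an extension of their tail estimate to non-monotone kernels of unbounded range and to slowly vanishing $s$, and we follow them in sorting cells by occupancy. Concentration inequalities for subgraph counts appear in \cite{br}, and lower tails, including those of subgraph counts in the sparse regime, in \cite{hw}. Our strong converse exponent is a variational problem of the kind that arises in the van der Waals limit \cite{lp,gp}, from which we borrow coarse graining. The new threshold is a high-density ground state energy in the sense of S\"ut\H{o} \cite{suto}, who related such ground states to the sign of a Fourier transform and to close packing.

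Section \ref{sec:model} sets out the model, Section \ref{sec:results} states the results, and Section \ref{sec:proofs} proves them. Section \ref{sec:conclusion} lists what remains open.

\section{Model and Problem Formulation}
\label{sec:model}

\subsection{Soft Random Geometric Graphs}

We write $\log$ for the base 2 logarithm and $h_2$ for the binary entropy function.

\begin{definition}[Soft Random Geometric Graph]
Let $\cK\subset\mathbb{R}^d$ be compact, with unit volume and non-empty interior, and let $Z=(Z_1,\dots,Z_n)$ be uniform on $\cK^n$. Given $Z$, the graph $G_n$ on $[n]$ contains each edge $ij$ independently with probability $p_{ij}=p(\|Z_i-Z_j\|/s)$, where $s=s(n)>0$.
\end{definition}

The entropy of an edge at displacement $sx$ is
\begin{equation}
u(x):=h_2(p(\|x\|)),
\end{equation}
which we regard as a pair potential. The following is in force throughout.

\begin{assumption}
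\label{ass}
We have $s\to0$ and $ns^d/\log n\to\infty$. The connection function $p:[0,\infty)\to[0,1]$ is fixed, non-increasing and tends to $0$, and $h^*:=\int_{\mathbb{R}^d}u(x)dx$ is finite and positive.
\end{assumption}

This $h^*$ is the constant of \cite{bd}, with the factor $\kappa_{d-1}$ there read as the area of the unit sphere. Unlike \cite{bd}, we require monotonicity, but we need no continuity or further moment conditions. Put $a_n:=n^2s^d$. The three scales in this paper satisfy
\begin{equation}
\label{eq:scales}
\sqrt{a_n}\,\log(1/s)\ll n\ll a_n/\log n .
\end{equation}

\subsection{Distributed Compression}

We use the scheme of \cite{bd}. Fix $L\ge1$, let $L$ divide $n$, and split $[n]$ into consecutive blocks $V_1,\dots,V_L$ of equal size. Encoder $l$ sees the neighbourhoods of the nodes in $V_l$ and sends one of $M_l$ messages, where
\begin{equation}
\log M_l=(R_l/L+o(1))a_n
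\end{equation}
for a fixed rate tuple $R\in[0,\infty)^L$. A decoder estimates $G_n$ from the $L$ messages. Nobody observes $Z$. Let $P_E^{(n)}$ be the smallest error probability of any such code, and let $P_C^{(n)}=1-P_E^{(n)}$.

The letter $\Lambda$ always denotes a non-empty subset of $[L]$, and
\begin{equation*}
\lambda:=\frac{|\Lambda|}{L},\qquad V_\Lambda:=\bigcup_{l\in\Lambda}V_l,\qquad b_\Lambda:=\frac2L\sum_{l\in\Lambda}R_l .
\end{equation*}
For $h\ge0$, let $\cR(h)$ be the set of tuples with $b_\Lambda\ge\lambda^2h$ for every $\Lambda$. Its interior is given by the strict inequalities. The Slepian-Wolf region of \cite[Theorem 3]{bd} is $\cR(h^*)$. The margin
\begin{equation}
\gamma(R):=\min_\Lambda\,(b_\Lambda-\lambda^2h^*)
\end{equation}
is positive in the interior of $\cR(h^*)$ and negative outside $\cR(h^*)$.

\subsection{Crystals and Condensates}

A function on $\mathbb{R}^d$ is called \textit{periodic} if it is bounded, measurable and invariant under some full-rank lattice. For such a function $f$, let $\avg f$ be its mean over a period, and let $\cE(f):=\avg{f\cdot(u*f)}$ be its energy.

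\begin{definition}[Ground State Energy]
A crystal is a periodic $f\ge0$ with $\avg f=1$. The ground state energy $h_0$ is the infimum of $\cE(f)$ over all crystals.
\end{definition}

Taking $f=1$ shows that $0\le h_0\le h^*$, so $\cR(h_0)\supseteq\cR(h^*)$.

\begin{definition}[Profiles]
A profile $\rho=(\rho_1,\dots,\rho_L)$ is a tuple of crystals with a common lattice. Put $\rho_\Lambda:=\frac1L\sum_{l\in\Lambda}\rho_l$ and $\cS(\rho):=\frac1L\sum_{l}\avg{\rho_l\log\rho_l}$, and define
\begin{equation}
\label{eq:I}
I(R):=\inf\{\cS(\rho):\cE(\rho_\Lambda)<b_\Lambda\text{ for every }\Lambda\}.
\end{equation}
\end{definition}

Finally, for integrable $g\ge0$ let
\begin{equation}
\cJ(g):=\iint u(x-y)g(x)g(y)\,dx\,dy .
\end{equation}
Let $\beta\in(0,1]$ be the supremum of $\cJ$ over bounded, compactly supported probability densities. This is the largest entropy per pair that a condensate can carry. If $p(0+)\le1/2$, concentrating the density near a point gives $\beta=h_2(p(0+))$.

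\section{Main Results}
\label{sec:results}

We begin with the probability of correct decoding.

\begin{theorem}[Strong Converse]
\label{thm:converse}
Under Assumption \ref{ass}:
\begin{enumerate}
\item If $R$ is in the interior of $\cR(h_0)$, then
\begin{equation}
\lim_{n\to\infty}\frac1n\log\frac1{P_C^{(n)}}=I(R)<\infty .
\end{equation}
Moreover $I(R)\ge-\gamma(R)/(4h^*)$, so $I(R)>0$ if $R\notin\cR(h^*)$.
\item If $R\in\cR(h_0)$, then $\log(1/P_C^{(n)})=o(n^2s^d)$. If $R\notin\cR(h_0)$, then $\log(1/P_C^{(n)})=\Theta(n^2s^d)$.
\end{enumerate}
\end{theorem}

The next result locates the second threshold. Let $\hat u(\xi)=\int u(x)\cos(\xi\cdot x)dx$, and let $\Delta_d$ be the optimal density of a packing of $\mathbb{R}^d$ by equal balls.

\begin{theorem}[The Second Threshold]
\label{thm:threshold}
Under Assumption \ref{ass}:
\begin{enumerate}
\item $h_0=0$ if and only if $p(0+)=1$.
\item $h_0=h^*$ if and only if $\hat u\ge0$ everywhere.
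\item If $p(r)=q\one(r<1)$ with $0<q<1$, then
\begin{equation}
h_0=\frac{h^*}{2^d\Delta_d}.
\end{equation}
\item If $p(r)=\exp(-r^\eta)$ with $\eta>0$, then
\begin{equation}
I(R_0,\dots,R_0)\sim\frac d\eta\log\frac1{R_0}\quad\text{as }R_0\downarrow0 .
\end{equation}
\end{enumerate}
\end{theorem}

Parts 2) and 3) are versions of results in \cite{suto}. We give short proofs because our hypotheses differ.

\begin{remark}
All four families of wireless connection functions in the supplement to \cite{bd} have $p(0+)=1$. For these, codes of arbitrarily small positive rates succeed with probability $2^{-O(n)}$. For the step function, $h_0/h^*$ equals $1/2$ on the line and $\sqrt3/(2\pi)\approx0.276$ in the plane. In general dimension, finding the rate at which its exponential strong converse begins is equivalent to finding $\Delta_d$. The two thresholds coincide if, for example, $p\le1/2$ and $h_2(p(r))=e^{-r^2}$.
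\end{remark}

We now turn to the inside of the Slepian-Wolf region.

\begin{theorem}[Error Exponent]
\label{thm:error}
Under Assumption \ref{ass}, if $R$ is in the interior of $\cR(h^*)$, then
\begin{equation}
\lim_{n\to\infty}\frac{\log(1/P_E^{(n)})}{ns^{d/2}\log(1/s)}=\frac d2\sqrt{\frac{\gamma(R)}\beta}.
\end{equation}
\end{theorem}

\begin{remark}
Suppose that $L\ge2$ and all rates equal $R_0>h^*/2$. By concavity in $\lambda$, $\gamma(R)=\min\{2R_0-h^*,\,2R_0/L-h^*/L^2\}$. Separate encoders therefore attain the exponent of a single encoder if and only if $R_0\le(1+1/L)h^*/2$.
\end{remark}

\begin{corollary}[Exponent in the AEP]
\label{cor:aep}
Let $\iota_n=(\binom n2s^d)^{-1}\log(1/\PP(G_n))$. Under Assumption \ref{ass}, for every $\epsilon>0$,
\begin{equation}
\lim_{n\to\infty}\frac{-\log\PP(|\iota_n-h^*|>\epsilon)}{ns^{d/2}\log(1/s)}=\frac d2\sqrt{\frac\epsilon\beta}.
\end{equation}
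\end{corollary}

\section{Proofs}
\label{sec:proofs}

\subsection{Preliminaries}

For $z\in\cK^n$, define
\begin{equation}
U_\Lambda(z):=\frac1{a_n}\sum_{i,j\in V_\Lambda,\ i\ne j}u\Big(\frac{z_i-z_j}s\Big).
\end{equation}
The sum is over ordered pairs, so the entropy of the induced subgraph $G_n[V_\Lambda]$ given $Z=z$ is $a_nU_\Lambda(z)/2$. For real $t$, let $A_t$ be the set of $z$ with $U_\Lambda(z)\le b_\Lambda+t$ for every $\Lambda$. The first lemma reduces coding to a question about $Z$ alone. It combines the usual binning and counting arguments \cite[Ch.~7]{han} with a count of sign patterns, as used for disk graphs in \cite{mm}.

\begin{lemma}
\label{lem:reduction}
For every $\epsilon>0$ there is $\zeta_n=2^{-\Omega(a_n/\log n)}$ with
\begin{equation}
\PP(Z\in A_{-\epsilon})-\zeta_n\le P_C^{(n)}\le\PP(Z\in A_\epsilon)+\zeta_n .
\end{equation}
\end{lemma}

By \eqref{eq:scales}, $\zeta_n$ is eventually smaller than $2^{-Cn}$ for every $C$.

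\begin{proof}
We use Chernoff's bound in the following form. Fix $0\le x<y$, and consider a sum of independent variables in $[0,K]$. If its mean is at most $xa_n$, it exceeds $ya_n$ with probability at most $2^{-\Omega(a_n/K)}$. If its mean is at least $ya_n$, the same bound holds for falling below $xa_n$.

Let $P_z$ be the law of $G_n$ given $Z=z$. Let $Q_z$ be the product law with edge probabilities $(\lfloor n^2p_{ij}\rfloor+1)/(n^2+2)$. On a single pair, $P_z\le(1+2/n^2)Q_z$, so $P_z\le eQ_z$ on any set of pairs. Put $\imath_\Lambda(g,z)=-\log Q_z(g[V_\Lambda])$. Under $P_z$, this is a sum of independent variables in $[0,\log(n^2+2)]$. Its mean is $a_nU_\Lambda(z)/2$ plus a relative entropy lying in $[0,\log e]$.

\textit{Upper bound.} Fix a code, $z\notin A_\epsilon$, and $\Lambda$ with $U_\Lambda(z)>b_\Lambda+\epsilon$. Condition also on the status of every pair not contained in $V_\Lambda$. This fixes the messages of the encoders outside $\Lambda$ and leaves the law of $G_n[V_\Lambda]$ unchanged. At most $\prod_{l\in\Lambda}M_l=2^{a_n(b_\Lambda+o(1))/2}$ values of $G_n[V_\Lambda]$ can then be decoded correctly. Those with $\imath_\Lambda\ge a_n(b_\Lambda+\epsilon/2)/2$ have total probability at most $e2^{-a_n(\epsilon/4-o(1))}$. By Chernoff's bound, the others have total probability $2^{-\Omega(a_n/\log n)}$, uniformly in $z$.

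\textit{Lower bound.} For $1\le k\le n^2$, the set $\{r:p(r)\ge k/n^2\}$ is empty or is an interval from $0$ to some finite $r_k$. Hence $Q_z$ is determined by the signs of at most $n^4$ quadratics $\|z_i-z_j\|^2-s^2r_k^2$ in $dn$ variables. By Warren's theorem \cite{warren,alon}, $m\ge v$ real quadratics in $v$ variables realise at most $(Cm/v)^v$ patterns in $\{-,0,+\}^m$, for an absolute constant $C$. The number of distinct laws $Q_z$ is therefore $2^{O(n\log n)}=2^{o(a_n)}$.

Let $\mathcal{T}$ be the set of graphs $g$ for which some $z$ satisfies $\imath_\Lambda(g,z)\le a_n(b_\Lambda-\epsilon/2)/2$ for every $\Lambda$. As $g$ ranges over $\mathcal{T}$, the subgraph $g[V_\Lambda]$ takes at most $2^{a_n(b_\Lambda-\epsilon/2+o(1))/2}$ values. Each encoder assigns independent uniform messages to its possible views. The decoder outputs the member of $\mathcal{T}$ that matches all the messages, if there is exactly one.

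Consider $g\in\mathcal{T}$ whose views differ from those of $G_n$ at exactly the encoders in $\Lambda$. It agrees with $G_n$ on every pair not contained in $V_\Lambda$, so it is determined by $G_n$ and $g[V_\Lambda]$. It matches the messages with probability $\prod_{l\in\Lambda}M_l^{-1}$. A false match thus has probability at most $2^L2^{-a_n(\epsilon/4-o(1))}$. For $z\in A_{-\epsilon}$, Chernoff's bound gives $P_z(G_n\notin\mathcal{T})\le2^{-\Omega(a_n/\log n)}$. Some deterministic assignment does at least as well as the average.
\end{proof}

\begin{lemma}
\label{lem:tilt}
Let $\rho$ be a profile. Under $\tilde\PP$, let the nodes be independent, with those of $V_l$ having density proportional to $\rho_l(x/s)$ on $\cK$. Then $U_\Lambda(Z)\to\cE(\rho_\Lambda)$ in $\tilde\PP$-probability, and $D(\tilde\PP\|\PP)/n\to\cS(\rho)$.
\end{lemma}

\begin{proof}
For periodic $F$ we have $\int_\cK F(x/s)dx\to\avg F$. So the normalising constants tend to $1$, and the second claim follows. For distinct $i\in V_l$ and $j\in V_k$, the mean of $s^{-d}u((Z_i-Z_j)/s)$ is $1+o(1)$ times
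\begin{equation*}
\int u(y)\int_{\cK\cap(\cK+sy)}\rho_l(x/s)\rho_k(x/s-y)\,dx\,dy .
\end{equation*}
By dominated convergence this tends to $\avg{\rho_l\cdot(u*\rho_k)}$. Hence the mean of $U_\Lambda$ tends to $\cE(\rho_\Lambda)$. Only pairs sharing a node are correlated, and the densities are bounded, so the variance is $O((n^2s^d+n^3s^{2d})/a_n^2)\to0$.
\end{proof}

\textit{Cells.} The function $\bar u(r):=h_2(\min\{p(r),1/2\})$ is non-increasing, and $\bar u(\|x\|)$ is an integrable majorant of $u(x)$. Also, $u$ is continuous almost everywhere. We work with the rescaled positions $x_i=z_i/s$, and call $z$ \textit{generic} if each $x_i-x_j$ with $i\ne j$ is non-zero and is a continuity point of $u$. Almost every $z$ is generic.

For $\tau>0$, the \textit{cells} are the cubes $\tau c+[0,\tau)^d$ with $c\in\mathbb{Z}^d$. For a function $\chi\ge0$, let $\chi^+(c)$ and $\chi^-(c)$ be its supremum and infimum on $\tau c+(-\tau,\tau)^d$. Dominated convergence gives
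\begin{equation}
\label{eq:riemann}
\tau^d\sum_cu^\pm(c)\to h^*\quad\text{as }\tau\to0 .
\end{equation}

\textit{Stacking.} We need to turn data on $\cK/s$ into periodic data. Fix $\tau$, and let $T\sim s^{-1/2}$ and $w\sim s^{-1/4}$ be multiples of $\tau$. Let $C_1,\dots,C_m$ be the half-open cubes of the grid $T\mathbb{Z}^d$ that meet $\cK/s$. Since $\cK$ is compact and $sT\to0$, we have $mT^d\sim s^{-d}$ and $m\to\infty$.

To \textit{stack} a list of $m'$ cubes of side $T$, translate the $j$th onto $[0,T)^d+j(T+w)e_1$, and repeat the result along the lattice $(T+w)(m'\mathbb{Z}\times\mathbb{Z}^{d-1})$. One period has volume $\Gamma\sim m'T^d$, and distinct cubes are at distance at least $w$. If the cubes carry functions $g^1,\dots,g^{m'}$ with values in $[0,B]$, we obtain a periodic $\tilde g$, equal to zero in the gaps, with
\begin{equation}
\label{eq:stack}
\cE(\tilde g)\le\frac1\Gamma\sum_j\cJ(g^j)+B^2\int_{\|x\|\ge w}u(x)dx .
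\end{equation}
In the other direction, since $u\ge0$, each fixed crystal $f$ satisfies
\begin{equation}
\label{eq:cut}
T^{-d}\cJ(f\one_{[0,T)^d})\le\cE(f)+o(1)\quad\text{as }T\to\infty .
\end{equation}

\subsection{Theorem \ref{thm:converse}, Part 1)}

Choose a crystal $f_0$ and $\sigma>0$ with $\lambda^2\cE(f_0)\le b_\Lambda-\sigma$ for every $\Lambda$. The profile $(f_0,\dots,f_0)$ is feasible in \eqref{eq:I}, so $I:=I(R)\le S_0:=\avg{f_0\log f_0}<\infty$.

\textit{Achievability.} Let $\rho$ be feasible. For small $\epsilon$, Lemma \ref{lem:tilt} gives $\tilde\PP(Z\in A_{-\epsilon})\to1$. By the data processing inequality,
\begin{equation*}
\tilde\PP(Z\in A_{-\epsilon})\log\frac1{\PP(Z\in A_{-\epsilon})}\le D(\tilde\PP\|\PP)+1 .
\end{equation*}
Lemma \ref{lem:reduction} now gives $P_C^{(n)}\ge2^{-n(\cS(\rho)+o(1))}$, and we take the infimum over $\rho$.

\textit{Converse.} We convert the histogram of a low-energy configuration into a feasible profile. Fix $t\in(0,1)$. Take $\delta\in(0,1/2)$ small enough that
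\begin{equation}
\label{eq:delta}
b_\Lambda+3\delta-t\sigma/2<(1-\delta)^2b_\Lambda\quad\text{for every }\Lambda .
\end{equation}
Next take $B\ge\sup f_0$ with $\log B\ge L(I+1)/\delta$. Finally, by \eqref{eq:riemann}, take $\tau$ with $B\tau^d\sum_c(u^+(c)-u^-(c))\le\delta$.

Let $Y_{l,c}$ count the nodes of $V_l$ in cell $c$, and let $f_l$ equal $LY_{l,c}/(n\tau^ds^d)$ on that cell. Then $s^d\int f_l=1$. Put
\begin{equation}
S(z):=\frac1L\sum_ls^d\int f_l\log f_l .
\end{equation}
A node falls in a given cell with probability at most $\tau^ds^d$. By the method of types, the table $(Y_{l,c})$ of $z$ therefore has probability at most $2^{-nS(z)}$. There are $(n+1)^{O(s^{-d})}=2^{o(n)}$ tables, so
\begin{equation}
\label{eq:types}
\PP(Z\in A_\delta)\le2^{o(n)}\max_{z\in A_\delta}2^{-nS(z)} .
\end{equation}
Let $z\in A_\delta$ satisfy $S(z)\le I$. All errors below are uniform in such $z$.

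First we truncate. Let $g_l=\min\{f_l,B\}$, which satisfies $g_l\log g_l\le f_l\log f_l$. We have $y\log y>-0.6$, and the support of $f_l$ has volume at most $mT^d\sim s^{-d}$. So for large $n$, $S(z)\ge-1$ and $\sum_ls^d\int(f_l\log f_l)_+\le L(I+1)$. Hence
\begin{equation}
s^d\int g_l\ge1-\frac{L(I+1)}{\log B}\ge1-\delta .
\end{equation}
Define $f_\Lambda$ and $g_\Lambda$ in the same way as $\rho_\Lambda$. In $\cJ(g_\Lambda)$, bound $u$ on each pair of cells by $u^-+(u^+-u^-)$. In the first term use $g_\Lambda\le f_\Lambda$ for both factors. In the second use $g_\Lambda\le f_\Lambda$ for one factor and $g_\Lambda\le B$ for the other. This gives
\begin{equation}
\label{eq:trunc}
s^d\cJ(g_\Lambda)\le U_\Lambda(z)+\frac n{a_n}+\delta\le b_\Lambda+2\delta+o(1),
\end{equation}
where $n/a_n$ accounts for pairs with $i=j$.

Next we add some of the crystal $f_0$ to make up for these losses. For each $l$, stack $C_1,\dots,C_m$ carrying $g_l$, followed by $\lceil tm\rceil$ copies of $[0,T)^d$ carrying $f_0$. Call the result $\tilde g_l$. Here $\Gamma\sim(1+t)s^{-d}$, so $\mu_l:=\avg{\tilde g_l}\ge1-\delta$ for large $n$. By \eqref{eq:stack}, \eqref{eq:cut} and \eqref{eq:trunc},
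\begin{align*}
\cE(\tilde g_\Lambda)&\le\frac{b_\Lambda+2\delta+t(b_\Lambda-\sigma)}{1+t}+o(1)\\
&\le b_\Lambda+3\delta-t\sigma/2 .
\end{align*}
By \eqref{eq:delta}, the profile $\rho_l=\tilde g_l/\mu_l$ is feasible, so $\cS(\rho)\ge I$. Since $\avg{\rho_l\log\rho_l}\ge0$ and $\mu_l\log\mu_l\ge-2\delta$,
\begin{equation*}
\avg{\tilde g_l\log\tilde g_l}\ge(1-\delta)\avg{\rho_l\log\rho_l}-2\delta .
\end{equation*}
The average over $l$ of the left side is at most $(S(z)+tS_0)/(1+t)+o(1)$. Therefore
\begin{equation}
S(z)\ge(1-\delta)I-4\delta-tS_0-o(1).
\end{equation}
This also holds trivially when $S(z)>I$. Insert it in \eqref{eq:types} and apply Lemma \ref{lem:reduction}. Letting $\delta\to0$ and then $t\to0$ gives $P_C^{(n)}\le2^{-n(I-o(1))}$.

\textit{Positivity.} Let $f$ be a crystal and $g=\min\{f,2\}$. Expand $\cE(g)$ about the constant $1$. The Cauchy-Schwarz inequality gives $|\cE(g-1)|\le h^*\avg{(g-1)^2}$, so
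\begin{equation*}
\cE(f)\ge\cE(g)\ge h^*\big(1-2\avg{(f-2)_+}-\avg{(g-1)^2}\big).
\end{equation*}
Comparing second derivatives on $(0,2]$ and first derivatives beyond $2$ shows that
\begin{equation*}
2(y-2)_++(\min\{y,2\}-1)^2\le4(y\ln y-y+1).
\end{equation*}
Hence $\cE(f)\ge h^*(1-4\avg{f\log f})$. For a feasible profile, take $f=\rho_\Lambda/\lambda$. Convexity gives $\avg{f\log f}\le\cS(\rho)/\lambda$, so $b_\Lambda>\lambda^2h^*-4h^*\cS(\rho)$ for every $\Lambda$. Thus $I\ge-\gamma(R)/(4h^*)$. \qed

\subsection{Theorem \ref{thm:converse}, Part 2)}

Take an optimal code in which each message has a second component with $\lceil2^{\epsilon a_n/L}\rceil$ values. Its rates are $R_l+\epsilon$. Delete the second components and let the decoder substitute the best fixed values. This retains at least a fraction $2^{-(\epsilon+o(1))a_n}$ of the success probability. If the enlarged tuple is in the interior of $\cR(h_0)$, Part 1) gives $\log(1/P_C^{(n)})\le(\epsilon+o(1))a_n$. Every $\epsilon>0$ is allowed when $R\in\cR(h_0)$, and a large $\epsilon$ is allowed for every $R$.

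It remains to show that $P_C^{(n)}\le2^{-\Omega(a_n)}$ when $b_\Lambda<\lambda^2h_0$ for some $\Lambda$. In this case $h_0>0$, so $p(0+)<1$ by Part 1) of Theorem \ref{thm:threshold}, which is proved independently below. Also $p(0+)>0$, since $h^*>0$. Fix $\tau,c_0>0$ with $u(x)\ge c_0$ for $0<\|x\|\le\tau\sqrt d$.

Let $z$ be generic, let $Y_c$ count the nodes of $V_\Lambda$ in cell $c$, and put $\|\chi\|_+=\sum_c\chi^+(c)$. By the Cauchy-Schwarz inequality and the choice of $\tau$, every $\chi\ge0$ satisfies
\begin{align}
\sum_{i,j\in V_\Lambda}\chi(x_i-x_j)&\le\|\chi\|_+\sum_cY_c^2\nonumber\\
&\le\|\chi\|_+\big(n+a_nU_\Lambda(z)/c_0\big).\label{eq:super}
\end{align}

Stack $C_1,\dots,C_m$ carrying the points $x_i$, $i\in V_\Lambda$. Stacking maps cells to cells, so \eqref{eq:super} also holds for the resulting periodic set, with $i$ ranging over one period and $j$ over all points. Replace each point by a mass $\Gamma/(\lambda n)$ spread uniformly over a ball of radius $\varrho\le1/2$. This is a crystal, so its energy is at least $h_0$. Interactions between different cubes are bounded by the kernel $\chi(x)=\bar u(\|x\|-1)\one(\|x\|\ge w)$, for which $\|\chi\|_+\to0$. Letting $\varrho\to0$ and using genericity within each cube,
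\begin{equation*}
h_0\le\frac\Gamma{\lambda^2n^2}\Big(n+a_nU_\Lambda(z)+o(1)\big(n+a_nU_\Lambda(z)\big)\Big).
\end{equation*}
Since $\Gamma\sim s^{-d}$, we conclude that $U_\Lambda(z)\ge\lambda^2h_0-o(1)$, uniformly over generic $z$.

Now let $0<\alpha<\min\{1/2,1-p(0+)\}$. The entropy of the pairs with $p_{ij}<\alpha$ is bounded by \eqref{eq:super} with $\chi(x)=\min\{\bar u(\|x\|),h_2(\alpha)\}$. For this kernel, $\|\chi\|_+\to0$ as $\alpha\to0$. So there are fixed $\alpha,\epsilon>0$ such that, for large $n$ and every generic $z$, the remaining pairs in $V_\Lambda$ have total entropy at least $a_n(b_\Lambda+2\epsilon)/2$. Their self-informations are independent and lie in $[0,\log(1/\alpha)]$. By Chernoff's bound,
\begin{equation*}
P_z(G_n[V_\Lambda])\le2^{-a_n(b_\Lambda+\epsilon)/2}
\end{equation*}
outside an event of $P_z$-probability $2^{-\Omega(a_n)}$. As in Lemma \ref{lem:reduction}, once the other pairs are fixed, at most $2^{a_n(b_\Lambda+o(1))/2}$ values of $G_n[V_\Lambda]$ are decoded correctly. Hence $P_C^{(n)}\le2^{-\Omega(a_n)}$. \qed

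\subsection{Theorem \ref{thm:threshold}}

In this subsection $T$ is a free parameter.

\textit{Part 1).} For $T\ge2$ and $\varrho\le1/2$, let the crystal $f$ spread mass $T^d$ uniformly over the ball of radius $\varrho$ around each point of $T\mathbb{Z}^d$. Then
\begin{align}
\cE(f)&\le T^d\sup_{0<\|x\|\le2\varrho}u(x)+T^d\sum_{k\ne0}\bar u(T\|k\|/2)\nonumber\\
&\le T^d\sup_{0<\|x\|\le2\varrho}u(x)+C_d\int_{\|x\|\ge T/8}\bar u(\|x\|)dx.\label{eq:balls}
\end{align}
The last step compares the $k$th term with the integral over the ball of radius $T/8$ about $Tk/4$. If $p(0+)=1$, letting $\varrho\to0$ and then $T\to\infty$ gives $h_0=0$.

If $p(0+)<1$, then $u\ge c\,\one_W*\one_W$ almost everywhere, for some $c>0$ and a small centred ball $W$. Every crystal then satisfies $\cE(f)\ge c\avg{(\one_W*f)^2}\ge c\,\mathrm{vol}(W)^2$.

\textit{Part 2).} By Parseval's identity, $\cE(f)=\sum_\xi\hat u(\xi)|f_\xi|^2$, where $f_\xi$ are the Fourier coefficients of the crystal $f$. The term $\xi=0$ equals $h^*$, so $\hat u\ge0$ implies $h_0=h^*$. If $\hat u(\xi)<0$, the crystal $1+\cos(\xi\cdot x)$ has energy $h^*+\hat u(\xi)/2<h^*$.

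\textit{Part 3).} Let $v_d$ be the volume of the unit ball, so that $h^*=h_2(q)v_d$. Let $N_T$ be the largest number of points in $[0,T)^d$ with mutual distances at least $1$. Then $N_T/T^d\to\nu_d:=2^d\Delta_d/v_d$, and we must show that $h_0=h_2(q)/\nu_d$.

Repeat an optimal set of $N_T$ points along $(T+1)\mathbb{Z}^d$ and dilate it slightly. This gives a periodic set with minimum distance greater than $1$ and with number density $\nu$ arbitrarily close to $\nu_d$. Spreading mass $1/\nu$ over a small ball at each point gives a crystal of energy $h_2(q)/\nu$.

For the reverse inequality we use the Motzkin-Straus form of Tur\'an's theorem \cite{ms}. Given a crystal $f$, sample $k$ independent points with density proportional to $g=f\one_{[0,T)^d}$, and join those at distance less than $1$. The independence number is at most $N_T$, so by Tur\'an's theorem there are at least $k^2/(2N_T)-k/2$ edges. Taking expectations and letting $k\to\infty$ gives $\cJ(g)\ge h_2(q)(\int g)^2/N_T$. By \eqref{eq:cut}, $\cE(f)\ge h_2(q)/\nu_d$.

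\textit{Part 4).} Here $b_\Lambda=2\lambda R_0$. Replacing each component of a feasible profile by $\rho_{[L]}$ keeps it feasible and does not increase $\cS$. So $I$ is the infimum of $\avg{f\log f}$ over crystals with $\cE(f)<2R_0$.

Fix $\epsilon>0$, and take $T=R_0^{-\epsilon}$ and $\varrho=R_0^{(1+2d\epsilon)/\eta}$ in \eqref{eq:balls}. The supremum there is $O(\varrho^\eta\log(1/\varrho))$, and the integral decays faster than any power of $T$. Hence $\cE(f)=o(R_0)$, while
\begin{equation*}
\avg{f\log f}=\log\frac{T^d}{v_d\varrho^d}=\Big(\frac d\eta+O(\epsilon)\Big)\log\frac1{R_0}+O(1).
\end{equation*}

For the lower bound, let $f$ be a crystal with $\cE(f)<2R_0$. Cut a large cube $[0,T)^d$ into cells of diameter $1$. Let $m_c$ be the mass of $f$ in cell $c$, and ignore cells with $m_c=0$. Let $w_c=\mathbb{E}\|X-X'\|^\eta$, where $X,X'$ are independent with density $f/m_c$ on that cell. Since $u(x)\ge\|x\|^\eta/e$ for $\|x\|\le1$, \eqref{eq:cut} gives $\sum_cm_c^2w_c\le2eR_0T^d$ for large $T$.

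Some point $y$ has $\mathbb{E}\|X-y\|^\eta\le w_c$. Comparison with the density proportional to $\exp(-\|x-y\|^\eta/w_c)$ bounds the differential entropy of $X$ by $(d/\eta)\log w_c+C$, with $C=C(d,\eta)$. The integral of $f\log f$ over the cell is therefore at least
\begin{equation*}
\Big(1+\frac d\eta\Big)m_c\log m_c-\frac d\eta m_c\log(m_cw_c)-Cm_c .
\end{equation*}
Now $m_c\log m_c\ge-1$ and $M:=\sum_cm_c\sim T^d$. By Jensen's inequality, $\sum_cm_c\log(m_cw_c)\le M\log(2eR_0T^d/M)$. Summing over cells and letting $T\to\infty$ gives $\avg{f\log f}\ge(d/\eta)\log(1/R_0)-C'(d,\eta)$. \qed

\subsection{Theorem \ref{thm:error}}

Write $\gamma=\gamma(R)$. By Lemma \ref{lem:reduction} and \eqref{eq:scales}, it suffices to bound $\PP(Z\notin A_\epsilon)$ from below and $\PP(Z\notin A_{-\epsilon})$ from above, for small $\epsilon>0$.

\textit{Converse.} Let $\Lambda$ attain the minimum defining $\gamma$. Let $f$ be a bounded, compactly supported probability density with $\cJ(f)>0$, and set
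\begin{equation*}
k=\Big\lceil\sqrt{(\gamma+2\epsilon)a_n/\cJ(f)}\Big\rceil,
\end{equation*}
so that $ns^d\ll k\ll n$. Fix an interior point $y$ of $\cK$. Under $\tilde\PP$, choose a uniformly random set of $k$ nodes of $V_\Lambda$, and place them independently with density $s^{-d}f((\cdot-y)/s)$. Place the other nodes uniformly.

The pairs of chosen nodes contribute $\gamma+2\epsilon+o(1)$ to $U_\Lambda$ in probability, by the law of large numbers. The pairs of other nodes contribute $\lambda^2h^*+o(1)$. This follows from Lemma \ref{lem:tilt} with $\rho_l=1$, because deleting $k$ uniform nodes lowers $U_\Lambda$ by $O(k/n)$ in mean. Also, the expected number of other nodes in $y+s\,\mathrm{supp}f$ is $O(ns^d)=o(k)$.

So with $\tilde\PP$-probability tending to $1$, $Z\notin A_\epsilon$ and at most $2k$ nodes lie in $y+s\,\mathrm{supp}f$. On this event,
\begin{equation*}
\frac{d\tilde\PP}{d\PP}\le\binom{\lambda n}k^{-1}\binom{2k}k\Big(\frac{\sup f}{s^d}\Big)^k\le\big(Cs^{-d/2}\big)^k
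\end{equation*}
for a constant $C$, using $\binom{\lambda n}k\ge(\lambda n/k)^k$. Hence
\begin{equation*}
-\log\PP(Z\notin A_\epsilon)\le(1+o(1))\frac d2k\log(1/s).
\end{equation*}
Letting $\epsilon\to0$ and $\cJ(f)\to\beta$ proves the converse.

\textit{Achievability.} Fix $0<\kappa<\sqrt{\gamma/\beta}$, and write $\Phi=\sum_cu^+(c)$. By \eqref{eq:riemann}, for all small enough $\delta,\tau,\epsilon>0$,
\begin{equation}
\label{eq:slack}
(1+\delta)\lambda^2\tau^d\Phi+\beta\kappa^2\le b_\Lambda-2\epsilon\quad\text{for every }\Lambda .
\end{equation}
Fix $\Lambda$, and let $Y_c$ count the nodes of $V_\Lambda$ in cell $c$. Its mean is at most $\nu:=\lambda n\tau^ds^d\gg\log n$. Define
\begin{equation*}
F(y)=\big(y\ln(y/\nu)-y+\nu\big)\one\big(y>(1+\delta)\nu\big).
\end{equation*}
For $y>(1+\delta)\nu$ we have $F(y)\ge c_\delta y$, where $c_\delta=\ln(1+\delta)-\delta/(1+\delta)>0$. A Poisson variable $Y$ with mean at most $\nu$ satisfies $\PP(Y=y)\le e^{-F(y)}$, so
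\begin{equation*}
\mathbb{E}e^{(1-\delta)F(Y)}\le1+\sum_{y>\nu}e^{-\delta c_\delta y}=1+o(1/n).
\end{equation*}
Only $o(n)$ cells meet $\cK/s$. Their counts are distributed as independent Poisson variables conditioned to sum to $\lambda n$, an event of probability at least $1/(e\sqrt n)$. With $K=\frac d2\kappa\sqrt{a_n}\ln(1/s)$, Markov's inequality gives
\begin{equation}
\label{eq:poisson}
\PP\Big(\sum_cF(Y_c)>K\Big)\le O(\sqrt n)\,e^{-(1-\delta)K}.
\end{equation}

Suppose that $z$ is generic and $\sum_cF(Y_c)\le K$. Let $\theta=\sqrt{a_n}/\ln^2(1/s)$, so that $\ln(\theta/\nu)\sim\frac d2\ln(1/s)$. Call a node of $V_\Lambda$ \textit{light} if its cell has $Y_c\le(1+\delta)\nu$, and \textit{heavy} if its cell has $Y_c>\theta$. At most $K/c_\delta$ nodes are not light. The number of heavy nodes is
\begin{equation*}
k\le\frac K{\ln(\theta/\nu)-1}=(\kappa+o(1))\sqrt{a_n}.
\end{equation*}
We split the sum $a_nU_\Lambda(z)$ into three parts.
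\begin{enumerate}
\item Pairs of light nodes contribute at most $\lambda n(1+\delta)\nu\Phi=(1+\delta)\lambda^2\tau^d\Phi a_n$.
\item Pairs of heavy nodes contribute at most $\beta k^2$. To see this, spread mass $1/k$ over a ball around each heavy node, apply the definition of $\beta$, and let the radius tend to $0$.
\item In every other pair, one node is not light and the other is not heavy. These pairs contribute at most $2(K/c_\delta)\theta\Phi=o(a_n)$.
\end{enumerate}
By \eqref{eq:slack}, $U_\Lambda(z)\le b_\Lambda-\epsilon$ for large $n$. Summing \eqref{eq:poisson} over $\Lambda$ gives $\PP(Z\notin A_{-\epsilon})\le e^{-(1-\delta-o(1))K}$, since $K\gg\sqrt n$. Letting $\delta\to0$ and $\kappa\to\sqrt{\gamma/\beta}$ completes the proof. \qed

\begin{proof}[Proof of Corollary \ref{cor:aep}]
Take $L=1$ and $b=2R_1$. An optimal code lists the $M_1$ most likely graphs. So for $b'<b<b''$ and large $n$,
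\begin{equation*}
\PP(\iota_n>b'')-2^{-\Omega(a_n)}\le P_E^{(n)}\le\PP(\iota_n>b').
\end{equation*}
Apply Theorem \ref{thm:error} with $b$ approaching $h^*+\epsilon$ from each side. This gives the stated exponent for $\PP(\iota_n>h^*+\epsilon)$. For the other tail, choose a positive $b\in(h^*-\epsilon,h^*)$ with $b\ne h_0$. Theorem \ref{thm:converse} gives $\PP(\iota_n<h^*-\epsilon)\le P_C^{(n)}\le2^{-\Omega(n)}$, which is negligible by \eqref{eq:scales}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have shown how far the coding theorem and AEP of \cite{bd} can be improved under Assumption \ref{ass}. Optimal codes have exponents on up to three different scales: $ns^{d/2}\log(1/s)$ for errors inside the Slepian-Wolf region, $n$ for correct decoding between the two thresholds, and $n^2s^d$ for correct decoding beyond the second threshold. We identified the exponent on the first two scales and the exact boundary of the third.

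We have not determined the constant on the third scale, or the precise behaviour on the two boundaries. It would also be interesting to describe the near-minimisers of \eqref{eq:I}, and in particular to decide whether unequal rates make different blocks occupy different parts of space.

\end{document}
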